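# Sharp Limits on Influence under Pairwise Social Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social prior ties together the weights of related features, so that data about one also informs the others. Chakrabarti and Herbrich showed that identical Gaussian ties pass on at most a $1/(\Delta-1)^2$ fraction of new precision at degree $\Delta$, and proposed mixture ties as a remedy. We prove that their bound holds, with the same constant, for every penalty that is a non-decreasing function of the gap between two weights, including mixtures. We then allow an arbitrary graph with a different penalty on each edge. At every symmetric unimodal fixed point of message passing, the square roots of the edge influences, each taken in its weaker direction, sum to at most the number of nodes. We determine the closed convex hull of the achievable values exactly. For convex penalties, this budget persists after any amount of click data. We also give bounds for exact inference on locally sparse graphs.

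**Categories and Subject Descriptors:** I.2.6 [**Learning**]: Parameter Learning

**Keywords:** Social Prior, Belief Propagation, Correlation Inequalities

## 1. INTRODUCTION

A click predictor with one weight per user sees very little data about most of its weights. Since friends tend to behave alike, it is natural to penalize the gap between their weights. The value of doing so depends on the *influence* of a link: how much an observation of one user sharpens our knowledge of a friend.

Chakrabarti and Herbrich [3] analyzed this for Gaussian links of variance $\sigma_{sp}^2$, a model they called SocialPrior. When all weights have precision $\tau$ and the maximum degree is $\Delta$, their message-passing analysis gives

$$\text{influence}\le\frac1{(\Delta-1)^2},\qquad \sigma_{sp}^2\tau\ge\frac{\Delta(\Delta-2)}{\Delta-1}\tag{1}$$

(their Lemma 3 and Corollary 3). They argued informally that other norms would fare no better. They then introduced MixturePrior, in which each link may be switched off, and derived an influence of order $1/\Delta$ for its approximate updates.

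This leaves a large design space open. Links could be heavy-tailed, truncated, tuned edge by edge, or selected by hidden variables. Their messages would then be arbitrary functions, and the algebra behind (1) would no longer apply. We show that the barrier survives all these choices.

We make four contributions.

(1) We prove an influence budget for every graph and every collection of symmetric unimodal links (Theorem 1). In a precise sense, nothing does better than letting each user keep one friend.

(2) On regular graphs with equal messages, we extend both bounds in (1) to all such links, with the same sharp constants. Even unlimited data on one user removes at most a $1/(\Delta-1)^2$ fraction of a friend's variance (Theorem 2).

(3) For convex penalties, we extend these results from the prior to the posterior (Theorem 3).

(4) We prove corresponding bounds for exact marginals on graphs with loops (Theorem 4).

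Section 2 reviews earlier work, and Section 3 re-examines the mixture link. Section 4 contains the theorems. Section 5 applies them, and Section 6 concludes.

## 2. RELATED WORK

Two lines of work are relevant: priors over networks of features, and correlation bounds for random fields.

**Network-based Priors.** Feature networks have long served as regularizers [12]. The closest result to ours is (1), and we know of no later extension of it to general links. Richardson [11] recently studied a different limitation of Gaussian Laplacian priors, namely that they cannot express negative dependence.

**Correlations in Random Fields.** Lacker and Zhang [7] study the message-passing equation for general potentials on regular trees. They prove existence and uniqueness results, and solve the Gaussian case. Buchholz, Cotar and Schweiger [2] prove covariance decay for a class of non-convex potentials on $\mathbb Z^d$. For discrete models, edge correlations are known to govern the stability of belief propagation [9, 13]. We assume neither stability nor weak interactions.

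Several of our tools are borrowed. The reflection method for monotone potentials is developed by Cohen-Alloro and Peled [5], following the Swendsen–Wang and Wolff algorithms. The first identity in Lemma 2 is the usual formula for the score of a convolution, a version of which appears in [7]. We also use Schur's test, duplicated variables [8], and the matrix-forest theorem [4] in the averaged form of [10]. The main new step is Lemma 3, which charges each edge's covariance to its two endpoints.

## 3. EXPLORATORY ANALYSIS

We first need a notion of influence for non-Gaussian weights. Write $\tau_i=1/\mathrm{Var}(w_i)$ and $C_{ij}=\mathrm{Cov}(w_i,w_j)$. Let $o=\sqrt\delta\,w_i+\mathcal N(0,1)$ be an observation of $w_i$ with precision $\delta$, and define

$$I_{i\to j}=\lim_{\delta\downarrow0}\frac1\delta\left(\frac1{\mathbb E\,\mathrm{Var}(w_j\mid o)}-\tau_j\right).$$

For Gaussian weights, this is the influence of [3] per unit of incoming precision, and the gain for any finite $\delta$ is at most $\delta I_{i\to j}$. The following is a standard low-signal expansion (cf. [6]).

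**LEMMA 1.** *If $w_i$ and $w_j$ have sub-Gaussian tails, then $I_{i\to j}=(\tau_jC_{ij})^2$.*

PROOF. Let $X,Y$ be the centered weights, $L=e^{\sqrt\delta zX-\delta X^2/2}$, and $\gamma$ the standard normal law. The expected drop in the variance of $Y$ is

$$R=\int\frac{(\mathbb E[YL])^2}{\mathbb E L}\,\gamma(dz).$$

Jensen's inequality gives $\mathbb EL\ge e^{-\delta/(2\tau_i)}$. With an independent copy $(X',Y')$,

$$\int(\mathbb E[YL])^2\,d\gamma=\mathbb E[YY'e^{\delta XX'}]=\delta C_{ij}^2+O(\delta^2).$$

In the other direction, the best linear predictor gives $R\ge\delta C_{ij}^2/(1+\delta/\tau_i)$. Hence $R=\delta C_{ij}^2+O(\delta^2)$, and the claim follows. □

Now consider the edge distribution behind the updates of MixturePrior. With probability $\pi$, the two weights are independent $\mathcal N(0,1/\lambda)$ variables. Otherwise they are also joined by a Gaussian link. In that case they have covariance $c=1/(\lambda(2+\lambda\sigma_{sp}^2))$ and variance $1/\lambda-c$. Overall,

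$$C_{ij}=(1-\pi)c,\qquad 1/\tau=c\,(1+\pi+\lambda\sigma_{sp}^2).$$

A learner who is told whether the link is present removes $\delta(1-\pi)c^2$ of variance on average, to first order. By Lemma 1, a learner who is not told removes $\delta(1-\pi)^2c^2$. The two influences are

$$\frac{1-\pi}{(1+\pi+\lambda\sigma_{sp}^2)^2}\qquad\text{and}\qquad\frac{(1-\pi)^2}{(1+\pi+\lambda\sigma_{sp}^2)^2}.$$

The first is exactly the formula in Lemma 7 of [3], whose update averages the two component variances and omits the spread between the component means. The second measures the actual reduction in squared error. With their choice $1-\pi=O(1/\Delta)$, it is again $O(1/\Delta^2)$. This does not affect their experimental findings, but it suggests that (1) reflects a general law.

## 4. PROPOSED ANALYSIS

Let $G=(V,E)$ be a finite graph with degrees $d_i$, maximum degree $\Delta$ and average degree $\bar d$. Write $E(S)$ for the edges inside $S\subseteq V$. Each node has a weight $w_i$ and, optionally, a hidden *label* $\theta_i$ in a $\sigma$-finite measure space.

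Call a non-negative measurable function *bell-shaped* if, for all fixed labels, it is even in its real argument $x$ and non-increasing in $|x|$. The model BellPrior is

$$p(\boldsymbol\theta,\boldsymbol w)\propto\prod_i g_i(\theta_i,w_i)\prod_{i\sim j}f_{ij}(\theta_i,\theta_j,w_i-w_j),\qquad g_i(\theta,x)=e^{-x^2/(2\phi_i^2)}k_i(\theta,x).\tag{2}$$

The links $f_{ij}$ are bell-shaped and bounded, and we scale them to be at most 1. They need not be continuous or integrable. Each $k_i$ is positive, bell-shaped and locally Lipschitz in $x$, with $\int k_i(\theta,0)\,d\theta<\infty$. SocialPrior and MixturePrior are special cases with no labels and $k_i=1$.

**Passing messages.** The sum-product equations are

$$h_{ij}=g_i\prod_{l\sim i,\ l\ne j}m_{li},\qquad m_{ji}(\theta,x)\propto\iint f_{ij}(\theta,\theta',x-y)\,h_{ji}(\theta',y)\,dy\,d\theta'.\tag{3}$$

A *fixed point* is a bounded solution whose edge beliefs $h_{ij}f_{ij}h_{ji}$ have positive mass. After normalization, all edge beliefs at $i$ share the marginal proportional to $g_i\prod_lm_{li}$. Until Section 4.3, all moments refer to these beliefs. Their tails are sub-Gaussian, so Lemma 1 applies.

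We study fixed points with bell-shaped messages. A bell-shaped function is a mixture of indicators of centered intervals, so convolution preserves the shape. So do products, integration over labels, and limits. Thus every fixed point reached from constant messages is bell-shaped, whatever the schedule.[^1]

[^1]: Without labels, such a fixed point always exists, provided no link vanishes almost everywhere. Choose $r>0$ and $0<\epsilon\le1/2$ with $f_{ij}(2r)\ge\epsilon$ on all edges. For $|x|\le r$ and $a>0$ we have $\int_{x-a}^{x+a}f_{ij}\ge\epsilon\int_{-a}^af_{ij}$, because the first interval either contains half of the second or lies in $[-2r,2r]$. So the update, normalized at 0, preserves the bell-shaped messages with $\epsilon\mathbf 1_{[-r,r]}\le m\le1$. This set is convex, and compact in $L^1(e^{-|x|}dx)$ by Helly's theorem. The update is continuous by dominated convergence, so Schauder's theorem applies. On a regular graph with identical factors, the same argument gives a fixed point with all messages equal.

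### 4.1 Analysis of BellPrior

The Gaussian analysis rests on the fact that precisions add. Our substitute for precision is the *pull* of a function,

$$h^\circ=-\partial_xh/h,$$

set to zero where $h=0$. Pulls add under products of positive functions. The pull of a bell-shaped function is odd, and non-negative for $x>0$.

Fix an edge $i\sim j$, and abbreviate $f=f_{ij}$, $u=h_{ij}$, $v=h_{ji}$, $m=m_{ji}$ and $n=m_{ij}$. Rescale $m$ and $n$ to equal the integrals in (3), which does not change their pulls. Let $(\theta,X,\theta',Y)$ have the edge belief $ufv/Z$. We suppress labels where possible.

On the quadrant $x,y>0$, define

$$K(x,y)=f(x-y)-f(x+y)\ge0,\qquad dQ=\frac2Z\,uKv\;dx\,dy\,d\theta\,d\theta'.$$

Splitting the plane into quadrants shows that, for square-integrable $F$ and $H$ that are odd in the real argument,

$$\mathbb E[F(\theta,X)H(\theta',Y)]=\int FH\,dQ.\tag{4}$$

Where $x>0$ and $m>0$, put $PH=\frac1m\iint_{y>0}KvH\,dy\,d\theta'$. For non-negative $F(\theta,x)$ and $H(\theta',y)$, Tonelli's theorem gives

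$$\int FH\,dQ=\mathbb E\big[(F\cdot PH)(\theta,|X|)\big].\tag{5}$$

Everything below also holds with $i$ and $j$ exchanged, for the same measure $Q$.

**LEMMA 2.** *Messages are Lipschitz in $x$. Almost everywhere on $\{x>0,\ m>0\}$,*

$$Pv^\circ=m^\circ\qquad\text{and}\qquad0\le Py\le x.$$

PROOF. Since $f$ has total variation at most 2,

$$|m(x+t)-m(x)|\le2|t|\int v(\theta',0)\,d\theta'.$$

The integral is finite because messages are bounded. This applies to all messages, so $v$ is locally Lipschitz, and $\int|\partial_yv|\,dy=2v(\theta',0)$ is integrable in $\theta'$. Writing $m(x)=\iint f(t)v(x-t)\,dt\,d\theta'$ and using Fubini's theorem, we get almost everywhere

$$-\partial_xm=\iint f(x-y)\,v\,v^\circ\,dy\,d\theta'=\iint_{y>0}K\,v\,v^\circ\,dy\,d\theta'.$$

This is the first claim. Clearly $Py\ge0$. Finally,

$$m\,(x-Py)=\iint(x-y)f(x-y)v(y)\,dy\,d\theta'=\iint_{t>0}tf(t)\,[v(x-t)-v(x+t)]\,dt\,d\theta'\ge0.\quad\square$$

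Let $s_i=g_i^\circ+\sum_{l\sim i}m_{li}^\circ$ be the total pull at $i$. For $x>0$ it is at least $x/\phi_i^2>0$. Define the *share* of neighbor $j$ by $a_{ij}=m_{ji}^\circ/s_i$. Shares are functions of the state of $i$, are even in $x$, and satisfy

$$a_{ij}\ge0,\qquad\sum_{j\sim i}a_{ij}\le1.\tag{6}$$

**LEMMA 3.** *On every edge, $0\le C_{ij}\le\min(1/\tau_i,1/\tau_j)$, and*

$$C_{ij}\le\mathbb E[a_{ij}w_i^2]+\mathbb E[a_{ji}w_j^2].$$

PROOF. The means vanish by symmetry. By (4) and (5), $C_{ij}=\int xy\,dQ=\mathbb E[|X|\,Py]$. Lemma 2 and its mirror image give the first claim.

Write $a=a_{ij}$ and $b=a_{ji}$, so that $m^\circ=as_i$ and $v^\circ=(1-b)s_j$. We split $a=a^2+a(1-a)$ and apply one half of Lemma 2 to each part. From $Py\le x$ and (5),

$$\mathbb E[a^2X^2]\ge\int a^2xy\,dQ.$$

From $Pv^\circ=m^\circ$ and (5),

$$\mathbb E[a(1-a)X^2]=\mathbb E\Big[(1-a)X^2\frac{m^\circ}{s_i}\Big]=\int(1-a)(1-b)\,x^2\frac{s_j}{s_i}\,dQ.$$

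Add these to their mirror images. Since $x^2s_j/s_i+y^2s_i/s_j\ge2xy$,

$$\begin{aligned}\mathbb E[aX^2]+\mathbb E[bY^2]&\ge\int\big[a^2+b^2+2(1-a)(1-b)\big]\,xy\,dQ\\&=\int\big[1+(1-a-b)^2\big]\,xy\,dQ\ \ge\ C_{ij}.\quad\square\end{aligned}$$

We can now state the budget. Define the *strength* of an edge as

$$r_{ij}=\sqrt{\min(I_{i\to j},I_{j\to i})}=C_{ij}\min(\tau_i,\tau_j).$$

When precisions are equal, as in (1), the influence is $r_{ij}^2$ in both directions. An edge set is a *pseudoforest* if it can be formed by letting each node choose at most one incident edge.

**THEOREM 1.** *At every bell-shaped fixed point of BellPrior, on any graph, and for every $S\subseteq V$,*

$$\sum_{ij\in E(S)}C_{ij}\le\sum_{i\in S}\frac1{\tau_i},\qquad\sum_{ij\in E(S)}r_{ij}\le|S|.$$

*The closed convex hull of all achievable vectors $(r_{ij})$ on $G$ equals the convex hull of the indicator vectors of its pseudoforests.*

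PROOF. The first inequality follows from Lemma 3 and (6). Put $\alpha_{ij}=\tau_i\mathbb E[a_{ij}w_i^2]$. Then

$$\sum_j\alpha_{ij}\le1,\qquad r_{ij}\le\alpha_{ij}+\alpha_{ji},\qquad0\le r_{ij}\le1,$$

which gives the second.

Decrease the $\alpha$'s until $r_{ij}=\alpha_{ij}+\alpha_{ji}$ on every edge. They now form a fractional matching in the bipartite incidence graph between $V$ and $E$. By the Birkhoff–von Neumann theorem, this is a convex combination of matchings. The edges of $G$ covered by each matching form a pseudoforest, so $(r_{ij})$ lies in the stated hull.

Conversely, fix a pseudoforest. Give its edges Gaussian links of precision $J$, give all other edges constant links, and take $g_i=e^{-x^2/2}$. On the pseudoforest, the precisions $\mu_{ij}$ of $m_{ij}$ and $\lambda_{ij}$ of $h_{ij}$ satisfy

$$\mu_{ij}=\frac{J\lambda_{ij}}{J+\lambda_{ij}},\qquad\lambda_{ij}=1+\sum_{l\ne j}\mu_{li},\qquad\tau_jC_{ij}=\frac J{J+\lambda_{ij}}.\tag{7}$$

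Monotone iteration from zero gives a solution.

As $J\to\infty$, any limit point $z$ of $\mu/J$ satisfies $z_{ij}=t/(1+t)$ with $t=\sum_{l\ne j}z_{li}$. Each component has at most one cycle. By induction from the leaves, $z$ vanishes on messages leaving a subtree. Around a cycle, the recursion then becomes $z\mapsto z/(1+z)$, which forces $z=0$. The remaining entries vanish by induction outwards. Hence $\lambda_{ij}/J\to0$, and $r_{ij}\to1$ on the pseudoforest. Elsewhere $r_{ij}=0$. □

Taking $S=V$ and applying Markov's inequality gives:

**COROLLARY 1.** *At least half of the edges have $r_{ij}^2\le16/\bar d^{\,2}$. For any $c>0$, the fraction of edges with $r_{ij}^2\ge c/\bar d$ is at most $2/\sqrt{c\bar d}$.*

When neighbors contribute equally, we can recover the exact constants of (1). A general link has no parameter $\sigma_{sp}^2$, so let $-1/\sigma_{\rm eff}^2$ be the off-diagonal entry of the inverse covariance matrix of $(w_i,w_j)$. For SocialPrior, $\sigma_{\rm eff}=\sigma_{sp}$.

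**THEOREM 2.** *At a bell-shaped fixed point, let $i\sim j$ have $d_i,d_j\ge2$. Suppose all messages into $i$ are equal up to scale, and likewise at $j$. Then for any data whose distribution depends only on the state of $i$,*

$$\mathrm{Var}(w_j)-\mathbb E\,\mathrm{Var}(w_j\mid\text{data})\le\frac{\mathrm{Var}(w_j)}{(d_i-1)(d_j-1)}.$$

*If also $d_i=d_j=\Delta$ and $\tau_i=\tau_j=\tau$, then*

$$I_{i\to j}\le\frac1{(\Delta-1)^2},\qquad\sigma_{\rm eff}^2\tau\ge\frac{\Delta(\Delta-2)}{\Delta-1}.$$

*On $\Delta$-regular graphs, all three constants are best possible.*

PROOF. The hypothesis gives $u^\circ\ge(d_i-1)m^\circ$ and $v^\circ\ge(d_j-1)n^\circ$ on the quadrant. Both $u^\circ$ and $v^\circ$ are positive $Q$-almost everywhere. For odd square-integrable $F$ and $H$, use (4), Cauchy–Schwarz, (5) and Lemma 2:

$$\begin{aligned}(\mathbb E[FH])^2&\le\int F^2\frac{v^\circ}{u^\circ}\,dQ\int H^2\frac{u^\circ}{v^\circ}\,dQ\\&=\mathbb E\Big[F^2\frac{m^\circ}{u^\circ}\Big]\,\mathbb E\Big[H^2\frac{n^\circ}{v^\circ}\Big]\le\frac{\mathbb EF^2\;\mathbb EH^2}{(d_i-1)(d_j-1)}.\end{aligned}\tag{8}$$

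Take $H=Y$ and $F=\mathbb E[Y\mid\theta,X]$, which is odd. Since $\mathbb E[FH]=\mathbb EF^2$, we get

$$\mathbb EF^2\le\frac{\mathrm{Var}(Y)}{(d_i-1)(d_j-1)}.$$

Also $\mathbb E[Y\mid\text{data}]=\mathbb E[F\mid\text{data}]$, whose variance is at most $\mathbb EF^2$. This proves the first bound.

Taking $F=X$ and $H=Y$ shows that the correlation $\rho\ge0$ is at most $1/(\Delta-1)$. The other bounds follow from $I_{i\to j}=\rho^2$ and $\sigma_{\rm eff}^2\tau=1/\rho-\rho$.

For sharpness, use identical Gaussian links of precision $J$. The precision $\lambda$ of $h_{ij}$ is the positive solution of $\lambda=\phi^{-2}+(\Delta-1)J\lambda/(J+\lambda)$, and tends to $(\Delta-2)J$ as $\phi\to\infty$. Thus $\rho=J/(J+\lambda)\to1/(\Delta-1)$. Observing $w_i$ exactly removes a $\rho^2$ fraction of the variance of $w_j$. □

INTUITION. A link only relays the pull acting on its far end. A node with $\Delta$ equal neighbors passes the pull of $\Delta-1$ of them to the last one. At a fixed point, the link must shrink this back to the pull of a single neighbor. Since $K\ge0$, shrinking this one positive function by a factor of $\Delta-1$ forces the link to shrink every odd signal at least as much.

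### 4.2 The ConvexPrior Model

Data breaks the symmetry about zero that we have used so far. For convex penalties, it can be restored.

The model ConvexPrior has no labels. Its links $f_{ij}(w_i-w_j)$ are bounded and log-concave, and $g_i(x)=e^{-x^2/(2\phi_i^2)}\ell_i(x)$ with $\ell_i$ positive, bounded and log-concave. No factor needs to be even. In particular, $\ell_i$ can be the probit or logistic likelihood of any click history, with other features entering as known offsets. By Prékopa's theorem, messages started from constants remain log-concave.

**THEOREM 3.** *Theorems 1 and 2 hold for ConvexPrior, with "log-concave fixed point" in place of "bell-shaped fixed point".*

PROOF. Take two independent copies $\boldsymbol w,\boldsymbol w'$ of the model. Regard $\theta_i=(w_i+w_i')/\sqrt2$ as a label and $x_i=(w_i-w_i')/\sqrt2$ as a weight. For log-concave $h$, the function

$$\tilde h(\theta,x)=h\Big(\frac{\theta+x}{\sqrt2}\Big)\,h\Big(\frac{\theta-x}{\sqrt2}\Big)$$

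is even and log-concave in $x$, hence bell-shaped. The doubled model is therefore a BellPrior, with links $\tilde f_{ij}(\theta_i-\theta_j,x_i-x_j)$ and $k_i=e^{-\theta^2/(2\phi_i^2)}\tilde\ell_i$. Here $k_i$ is locally Lipschitz because it is positive and log-concave, and $k_i(\cdot,0)$ is integrable because $\ell_i$ is bounded.

The change of variables is orthogonal, so the functions $\tilde m_{ij}$ solve (3). Their edge beliefs are two independent copies of the original ones. Thus $\mathrm{Var}(x_i)=1/\tau_i$ and $\mathrm{Cov}(x_i,x_j)=C_{ij}$, which transfers Theorem 1.

For any square-integrable $F$, the difference $F(w_i)-F(w_i')$ is odd in $x_i$. Under the hypothesis of Theorem 2, applying (8) to such differences gives

$$\mathrm{Cov}\big(F(w_i),H(w_j)\big)^2\le\frac{\mathrm{Var}\,F(w_i)\;\mathrm{Var}\,H(w_j)}{(d_i-1)(d_j-1)}.$$

The rest of that proof applies to the centered weights. The sharpness examples were Gaussian, so they belong to ConvexPrior too. □

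### 4.3 Exact Marginals

We now return to BellPrior, and take all moments under the joint distribution (2). As in [3], the standalone priors are Gaussian: $\phi_i=\phi$, and $k_i$ does not depend on $x$.

Links do not involve the average $\bar w$ of all the weights. Hence $\bar w\sim\mathcal N(0,\phi^2/|V|)$, independently of the differences $w_i-\bar w$. It follows that

$$\sum_{j\in V}C_{ij}=|V|\,\mathrm{Cov}(w_i,\bar w)=\phi^2.\tag{9}$$

It also follows that $\tau_i\le|V|/\phi^2$. So (1) fails for exact marginals when $\phi$ is very large, since the shared average then dominates. An exact bound must depend on $\phi$.

It must also account for dense communities, whose members can all be tied together. We measure these by

$$\kappa(s)=\max_{1\le|S|\le s}\frac{|E(S)|}{|S|}.$$

Let $y_i=\pm1$ be conditionally independent clicks from the probit model of [3], with $\Pr(y_i=1\mid\boldsymbol w)=\Phi(w_i/\beta)$. Observing $y_i$ removes exactly a $\mathrm{Corr}(y_i,y_j)^2$ fraction of the variance of $y_j$.

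Call a link a *scale mixture* if it has the form $\int_{[0,\infty)}e^{-Jt^2/2}\,\nu(dJ)$, where $\nu$ may depend on the edge and its labels. Gaussian, Laplace and Student links are examples, as is the link of MixturePrior.

**THEOREM 4.** *For every graph, all bell-shaped links and every integer $s\ge1$, click correlations are non-negative and*

$$\sum_{ij\in E}\mathrm{Corr}(y_i,y_j)\le|V|\Big(\kappa(s)+\frac{\Delta\phi^2}{3\beta^2s}\Big).$$

*If all links are scale mixtures, then also*

$$\sum_{ij\in E}C_{ij}\le\kappa(s)\sum_i\frac1{\tau_i}+|V|\frac{\Delta\phi^2}{2s}.$$

PROOF. We start from the cluster representation described in [5]. Condition on the labels and on $t_i=|w_i|$. Each link equals

$$f(t_i+t_j)+\big[f(t_i-t_j)-f(t_i+t_j)\big]\,\mathbf 1\{w_iw_j>0\},$$

and both coefficients are non-negative. Expanding the product over edges yields a random partition of $V$. Given this partition, signs are constant on blocks, and independent and uniform across blocks. In particular,

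$$C_{ij}=\mathbb E\big[|w_iw_j|\,\mathbf 1\{\text{same block}\}\big]\ge0.$$

Let $\psi(x)=2\Phi(x/\beta)-1$. Retain each node independently with probability $|\psi(w_i)|$, and call the retained part of a block a *group*. For $i\ne j$,

$$\mathrm{Corr}(y_i,y_j)=\mathbb E[\psi(w_i)\psi(w_j)]=\Pr(i,j\text{ share a group})\le\frac{2C_{ij}}{3\beta^2},$$

where we used $|\psi(x)|\le\sqrt{2/3}\,|x|/\beta$. By (9) and Markov's inequality, a node lies in a group of more than $s$ nodes with probability at most $2\phi^2/(3\beta^2s)$. Such groups contain at most $\Delta/2$ edges per node, and smaller groups contain at most $\kappa(s)$. Counting the expected number of edges inside groups proves the first bound.

For the second, condition on the labels and the mixing variables $J_{ij}$. Then $\boldsymbol w$ is a centered Gaussian with covariance $\phi^2(\mathrm{Id}+L)^{-1}$, where $L$ is the Laplacian with edge weights $\phi^2J_{ij}$. Draw a spanning forest with probability proportional to the product of its edge weights and its tree sizes, and let $T_i$ be the node set of the tree containing $i$. The matrix-forest theorem [4, 10] states that

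$$(\mathrm{Id}+L)^{-1}_{ij}=\mathbb E\big[\mathbf 1\{j\in T_i\}/|T_i|\big].$$

Averaging over the conditioning gives

$$\sum_{ij\in E}C_{ij}=\phi^2\,\mathbb E\sum_T\frac{|E(T)|}{|T|},\qquad\sum_i\frac1{\tau_i}=\phi^2\,\mathbb E[\text{number of trees}].$$

A tree with at most $s$ nodes contributes at most $\kappa(s)$ to the sum over $T$. There are at most $|V|/s$ larger trees, and each contributes at most $\Delta/2$. □

If $s$ is less than the girth, then $\kappa(s)<1$. Therefore:

**COROLLARY 2.** *Fix $\phi$, $\beta$ and $\Delta$. On $\Delta$-regular graphs whose girth tends to infinity, the average click correlation between friends is at most $2/\Delta+o(1)$, uniformly over all bell-shaped links.*

## 5. BROADER APPLICATIONS

### 5.1 Selected friends and vector weights

Labels let BellPrior describe dependent choices of links. For example, $\theta_i$ can be an unknown set of $k$ close friends, with a link active only if one endpoint selects the other. Theorem 1 gives the same budget $|V|$ for every $k$.

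Labels also cover vector weights, such as one weight per content category. Suppose the standalone priors are isotropic Gaussians, and each link is a bounded non-increasing function of $\|\boldsymbol w_i-\boldsymbol w_j\|_q$. Treating all coordinates but one as the label gives a BellPrior, so our bounds hold in each coordinate.

### 5.2 Priors built by averaging

Influence of order $1/\Delta$ on every edge is possible once we give up penalties on differences. A standard moving average suffices. On a graph without isolated nodes, take independent standard normals $\xi_i$ and set

$$w_i=\frac1{\sqrt{2\tau}}\Big(\xi_i+\frac1{\sqrt{d_i}}\sum_{l\sim i}\xi_l\Big).$$

Every weight has precision $\tau$, and weights at distance three or more are independent. Counting only the contributions of $\xi_i$ and $\xi_j$ to $C_{ij}$, Lemma 1 gives

$$I_{i\to j}\ge\tfrac14\big(d_i^{-1/2}+d_j^{-1/2}\big)^2\ge\frac1\Delta\qquad(i\sim j).$$

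Backhausz, Szegedy and Virág [1] prove that every square-integrable factor of i.i.d. on the $\Delta$-regular tree has neighbor correlation at most $2\sqrt{\Delta-1}/\Delta$ in absolute value. So this construction is within a factor of four of the best local rule there. Theorem 2 shows that, with equal messages, pairwise penalties fall short of it by a factor of order $\Delta$.

## 6. CONCLUSIONS

The inverse-square barrier found in [3] holds for every link that favors small differences. At symmetric unimodal fixed points, each user has one unit of strength to spend, on any graph, and the Gaussian constants are the best possible when messages are equal. For convex penalties, the budget lasts throughout learning.

Two cases remain open. For non-convex links, we have not treated the asymmetric fixed points that arise after data. For exact marginals, our bound on weight covariances needs scale mixtures, although the bound on clicks does not.
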